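# Quarter-Logarithmic Terms in the Redundancy of Variable-Rate Slepian-Wolf Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least expected length of a prefix-free Slepian-Wolf code for a finite memoryless source with side information at the decoder. The joint distribution may have zeros, but its conditional dispersion is assumed positive. The error probability $\epsilon_n$ is assumed subexponential and at most a small constant times $1/\sqrt{n\ln n}$. We prove a lower bound and construct codes that meet it within $O(1)$ nats. When $-\ln\epsilon_n=O(n^{1/3})$, the coefficient of $\ln n$ in the resulting expansion is $-1/2$, $-1/4$, $0$ or $1/4$, and all four values occur. A uniform bit seen through a Z-channel with crossover probability $1/2$ has coefficient $-1/4$, which no code that transmits the type can attain. When the variable-rate dispersion is smaller than the fixed-rate one, we also show that $\Theta((n\ln(1/\epsilon_n))^{1/4})$ distinct codeword lengths are necessary and sufficient to come within $O(1)$ of the optimum, and we find the asymptotic cost of using a fixed number $K\ge2$ of lengths.

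## I. Introduction

In Slepian-Wolf (SW) coding with one encoder [1], a memoryless source $X^n$ is compressed without access to the correlated sequence $Y^n$ that the decoder holds. The rate can approach $H(X|Y)$, and the excess at block length $n$ and error probability $\epsilon_n$ is called the redundancy.

He, Lastras-Montaño, Yang, Jagmohan and Chen [2] found the leading term of the redundancy. It has order $\sqrt{-\ln\epsilon_n/n}$, and its constant is generally smaller for variable-rate codes than for fixed-rate codes. Kuzuoka [3] simplified the achievability proof, and one-shot bounds appear in [4]. Xu [5] revisited the problem for strictly positive distributions by means of jar decoding [6], leaving remainders of order at least $(\ln n)/n$. His encoder sends the type of $X^n$ and then a bin index. This architecture reduces the problem to constant composition channel coding, and it is optimal for error exponents [7].

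Logarithmic terms are known in neighboring problems. For fixed-rate SW coding at a fixed error probability, the coefficient of $\ln n$ is $-1/2$ under nondegeneracy conditions [8]. In channel coding, the coefficients $1/2$ and $0$ arise for nonsingular and singular channels respectively [9]–[11].

In this paper we determine how far the variable-rate bounds of [2], [5] can be improved, and we allow $P_{XY}$ to have zeros. Put
$$\iota(x,y)=-\ln P_{X|Y}(x|y),\qquad s(x)=E[\iota\mid X=x],\qquad \sigma_D^2=E\,\mathrm{Var}(\iota\mid X),\qquad\sigma_H^2=\mathrm{Var}(\iota).$$
**Throughout, we assume that $\sigma_D>0$ and**
$$\epsilon_n\to0,\qquad -\ln\epsilon_n=o(n).\tag{1}$$
The converses also require
$$\epsilon_n\le c_0/\sqrt{n\ln n},\tag{2}$$
where $c_0>0$ is a small constant depending on the source. Condition (2) makes it unprofitable to save length by abandoning some source sequences. We claim no converse for larger $\epsilon_n$.

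Under these assumptions, Theorems 1 and 3 determine the least expected length $L(n,\epsilon_n)$ within $O(1)$. If also $-\ln\epsilon_n=O(n^{1/3})$, the answer is
$$L(n,\epsilon_n)=nH(X|Y)+\sigma_D\sqrt n\,z+\kappa z^2-\frac a2\ln n+\frac b4\ln\Big(n\ln\frac1{\epsilon_n}\Big)+O(1).\tag{3}$$
Here $z=Q^{-1}(\epsilon_n)$, the constant $\kappa$ is given in (9), and $a,b\in\{0,1\}$ are defined as follows.

- $a=1$ unless $\iota$ is a function of $y$ on the support of $P_{XY}$.
- $b=1$ exactly when $s$ is nonconstant and $s(x)=\alpha\,\iota(x,y)+\beta(y)$ on the support, for some number $\alpha$ and function $\beta$.

| $(a,b)$ | Coefficient of $\ln n$ in (3) | Example |
|---|---|---|
| $(1,0)$ | $-1/2$ | any dependent pair with $P_{XY}>0$ |
| $(1,1)$ | $-1/4$ | uniform bit, Z-channel with crossover $1/2$ |
| $(0,0)$ | $0$ | uniform bit, erasure channel |
| $(0,1)$ | $+1/4$ | uniform ternary symbol, erasure channel that never erases one letter |

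The quarter has the following explanation. The ideal codeword length follows $\sum_i s(X_i)$. Tracking this sum with resolution $\Delta$ wastes about $z\Delta^2/\sqrt n$ nats, and a prefix code spends $\ln(\sqrt n/\Delta)$ nats announcing the length. Usually the announcement pays for itself by shortening the decoder's list. When $b=1$ it does not, because $Y^n$ and the likelihood of a candidate already determine the sum. The best resolution is then $\Delta\asymp(\sqrt n/z)^{1/2}$. Our converse shows that every code faces this trade-off.

The same method measures the distance between fixed and variable rate. Let $L_K$ be the least expected length when at most $K$ distinct codeword lengths are allowed. If (2) holds and $\sigma_H>\sigma_D$, then Theorems 2 and 5 give, for each fixed $K\ge2$,
$$L_K(n,\epsilon_n)-L(n,\epsilon_n)=(1+o(1))\sqrt{(\sigma_H^2-\sigma_D^2)\,n\ln^{(K)}(1/\epsilon_n)},\tag{4}$$
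where $\ln^{(K)}$ is the $K$-fold iterated logarithm. Thus two lengths already attain the leading variable-rate redundancy. The loss is bounded if and only if $K=\Omega((n\ln(1/\epsilon_n))^{1/4})$.

Since $z\sim\sqrt{-2\ln\epsilon_n}$, the coefficient of $\sqrt{-\ln\epsilon_n/n}$ in the redundancy is $\sqrt2\,\sigma_D$. The factor $\sqrt2$ is missing from [5, Theorem 3].

Several of our tools come from earlier work. The achievability proof uses the random coding union bound [12] in its source coding form [8]. Additive rate functions were considered by Merhav [13]. Tilting followed by the Berry-Esseen theorem is classical, and $z^2$ terms in channel coding are studied in [14]. Our converse builds on the use of output anti-concentration for singular channels in [10]. Iterated logarithms like those in (4) were found for feedback codes with few decoding times in [15].

Section II collects the notation and probability estimates. Section III constructs the codes, and Section IV proves the lower bounds.

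## II. Preliminary

### A. Notation

The alphabets $\mathcal X,\mathcal Y$ are finite, both marginals are positive, and $W=P_{Y|X}$. Identities between functions of $(x,y)$ are meant on the support of $P_{XY}$. Note that $\sigma_H^2=\sigma_D^2+\mathrm{Var}\,s(X)$.

The letters $C,c$ denote positive constants that depend only on $P_{XY}$ and may change from line to line. All statements are for sufficiently large $n$, and we write $\epsilon=\epsilon_n$. The standard Gaussian density and tail are $\varphi$ and $Q$. They satisfy $t<\varphi(t)/Q(t)<t+1/t$ for $t>0$.

For a sequence $x^n$ with type $P_{x^n}$, let $\xi=\xi(x^n)=\sqrt n\,\|P_{x^n}-P_X\|_1$. Then $\xi\le2\sqrt n$ and $E\xi^4\le C$.

We use two standard facts [16] about a sum $\Sigma$ of $n$ independent variables bounded by $C$, with $\mathrm{Var}\,\Sigma\ge cn$. Both hold uniformly in the laws of the summands. By the Berry-Esseen theorem, the distribution function of $\Sigma$ is within $O(1/\sqrt n)$ of the Gaussian one with the same mean and variance. By Kolmogorov's exponential bounds, if $t\to\infty$ and $t=o(\sqrt n)$, then
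$$\Pr\{\Sigma-E\Sigma>t\sqrt{\mathrm{Var}\,\Sigma}\}=e^{-(1+o(1))t^2/2}.\tag{5}$$

**Lemma 1:** Let $\Sigma$ be a sum of $n$ independent, finitely valued vectors in $\mathbb R^d$, $d\le2$, each bounded by $C$. If its covariance matrix is at least $cn$ times the identity, then a box with sides $l_1,\dots,l_d$ contains $\Sigma$ with probability $O\big(\prod_i[(1+l_i)/\sqrt n]\big)$.

*Proof:* Symmetrize each summand and use $\cos t\le1-t^2/3$ for $|t|\le1$. This gives $|Ee^{i\theta\cdot\Sigma}|\le e^{-cn|\theta|^2/3}$ for $|\theta|\le1/(2C)$. Esseen's inequality [17, Lemma 7.17] bounds the probability of any unit cube by a constant times the integral of $|Ee^{i\theta\cdot\Sigma}|$ over this ball. That integral is $O(n^{-d/2})$. Now cover the box by unit cubes. ∎

### B. Four Classes of Sources

Let $\mathcal L\subseteq L^2(P_X)$ be the linear space of functions $v$ that can be written as
$$v(x)=\alpha\,\iota(x,y)+\beta(y).\tag{6}$$
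It contains the constants, and $b=1$ means that $s$ is a nonconstant member of $\mathcal L$. We fix a choice of $(\alpha,\beta)$ that is linear in $v$, taking $\alpha=0$ when $a=0$.

The examples in the table are checked as follows. Each has $\sigma_D>0$.

1. Let $P_{XY}>0$ with $X,Y$ dependent. Then $\iota$ is not the sum of a function of $x$ and a function of $y$. So $a=1$, and (6) forces $\alpha=0$ and $v$ constant. Hence $b=0$.
2. For the Z-channel, $P_{XY}(0,0)=1/2$ and $P_{XY}(1,0)=P_{XY}(1,1)=1/4$. Since $\iota(0,0)\ne\iota(1,0)$, we have $a=1$ and (6) is solvable for every $v$. Also $s(0)=\ln\frac32\ne\frac12\ln3=s(1)$, so $b=1$.
3. Let a uniform bit be erased with probability $p\in(0,1)$. Then $\iota=\ln2$ on an erasure and $\iota=0$ otherwise, and $s$ is constant.
4. Let $X$ be uniform on $\{0,1,2\}$, where $0$ and $1$ are erased with probability $p\in(0,1)$ and $2$ is never erased. Then $\iota$ is as in the previous example, and $s(x)=p\ln2\cdot1\{x\ne2\}=p\ln2\cdot1\{y\ne2\}$.

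### C. The Tilted Source

For small $\rho$, define a channel $V_\rho$ with the same support as $W$ by
$$V_\rho(y|x)=W(y|x)\,e^{\rho(\iota_\rho(x,y)-s_\rho(x))},\qquad s_\rho(x)=\frac1\rho\ln\sum_yW(y|x)e^{\rho\iota_\rho(x,y)}.\tag{7}$$
Here $P_\rho=P_X\circ V_\rho$ and $\iota_\rho(x,y)=-\ln P_\rho(x|y)$. This is the fixed-point equation of the sphere-packing channel for the composition $P_X$. At $\rho=0$ its right side does not depend on the unknown channel. The implicit function theorem therefore gives a solution analytic near $\rho=0$, with $V_0=W$ and $s_0=s$. Note that $s_\rho\ge0$.

We write $E_\rho$ for expectation under $P_\rho$. Let $q_\rho(y)=\ln(P_\rho(y)/P_Y(y))$. Taking logarithms in (7) gives
$$\iota+q_\rho=\iota_\rho+\rho(\iota_\rho-s_\rho).\tag{8}$$

Put $H(\rho)=E_\rho\iota_\rho$ and $D(\rho)=D(V_\rho\|W|P_X)$. With $\chi=\iota-s$, define
$$\kappa=\frac{E\chi^3-3E\,\mathrm{Var}(\chi\mid Y)}{6\sigma_D^2}.\tag{9}$$
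By (7), $q_\rho=\rho E[\chi|Y]+O(\rho^2)$. Then (8) gives $\iota_\rho=\iota-\rho(\chi-E[\chi|Y])+O(\rho^2)$. Tilting a law by a small function $g$ produces divergence $\frac12\mathrm{Var}\,g+\frac13E(g-Eg)^3+O(\|g\|^4)$. Hence
$$D(\rho)=\tfrac12\sigma_D^2\rho^2+2\kappa\sigma_D^2\rho^3+O(\rho^4).$$
Differentiating the definitions and using (7) gives $D'(\rho)=\rho H'(\rho)$. Consequently
$$H(\rho)=H(X|Y)+\sigma_D\sqrt{2D(\rho)}+2\kappa D(\rho)+O(\rho^3).\tag{10}$$

**From now on, $\rho>0$ is the small solution of $nD(\rho)=z^2/2$**, and $\Delta=\rho^{-1/2}$. Then $\rho=(1+O(\rho))z/(\sigma_D\sqrt n)$. By (1), $\rho\to0$ and $\rho\sqrt n\to\infty$.

Decompose $s_\rho$ orthogonally in $L^2(P_X)$ as
$$s_\rho=Es_\rho+\nu v_1+\omega v_2,\qquad \nu,\omega\ge0.$$
Here $v_1\in\mathcal L$ has mean zero, $v_2\perp\mathcal L$, and both have norm one. A term with zero coefficient is omitted. Let $(\alpha,\beta)$ be the pair that represents $v_1$ in (6), and let $\tau^2=\nu^2+\omega^2=\mathrm{Var}\,s_\rho(X)$. Define
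$$\gamma=\frac a2\ln n-\frac12\ln\frac{1+n\rho\tau^2}{1+n\rho\omega^2},\qquad F_n=nH(\rho)-\gamma.\tag{11}$$
We will prove that $L(n,\epsilon)=F_n+O(1)$ under (2).

**Lemma 2:** If $-\ln\epsilon=O(n^{1/3})$, then $F_n$ equals the right side of (3).

*Proof:* Here $n\rho^3=O(1)$, so (10) gives the first three terms of (3). For the ratio in (11), use $s_\rho=s+O(\rho)$. If $s$ is constant, then $\tau,\omega=O(\rho)$. If $s\notin\mathcal L$, then $\tau,\omega\asymp1$. In both cases the ratio is $\Theta(1)$. If $b=1$, then $\tau\asymp1$ and $\omega=O(\rho)$, so the ratio has order $n\rho\asymp\sqrt{n\ln(1/\epsilon)}$. ∎

Let $J,I,S,R,G,B$ be the sums over the $n$ coordinates of $\iota,\iota_\rho,s_\rho,v_2,q_\rho,\beta$, respectively. Thus $S,R$ depend only on $x^n$, and $G,B$ only on $y^n$. Put $T=I-S$ and $\mu=E_\rho T=z^2/(2\rho)$. Then
$$P(x^n,y^n)=P_\rho(y^n)\,e^{-I-\rho T},\qquad ES+\mu=nH(\rho),\tag{12}$$
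$$J+G=I+\rho T,\qquad S-ES=\nu(\alpha J+B)+\omega R.\tag{13}$$

**Lemma 3:** Under $P_\rho$, each of the following matrices is at least $c$ times the identity.

(i) The average conditional covariance, given $Y$, of $v_2$. If $a=1$, also that of $\iota_\rho$ and that of $(\iota_\rho,v_2)$.

(ii) The covariance of $\beta-\alpha q_\rho$. If $a=0$, also that of $\iota+q_\rho$ and that of $(\iota+q_\rho,\beta)$.

*Proof:* The matrices are continuous in $(\rho,v_1,v_2)$, and $v_1,v_2$ range over compact sets. So it suffices to prove that they are nonsingular at $\rho=0$, where $q_0=0$.

For (i), suppose that $k_1\iota+k_2v_2$ is a function of $y$. Then $k_2=0$, since $v_2\notin\mathcal L$. If $a=1$, it follows that $k_1=0$.

For (ii), suppose that $\beta$ is constant. Then $\alpha\iota$ is a function of $x$, so $\alpha=0$ because $\sigma_D>0$. This makes $v_1$ constant, a contradiction. If $a=0$, then $\beta(y)=v_1(x)$. So if $k_1\iota+k_2\beta$ is constant, then $k_1\iota$ is a function of $x$. This forces $k_1=0$, and then $k_2=0$. ∎

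### D. A Conditional Tail Estimate

Let $\sigma_\rho^2=E_\rho\mathrm{Var}_\rho(\iota_\rho|X)$ and $\zeta=\rho\sigma_\rho\sqrt n$, so that $\zeta=z(1+O(\rho))$. Define
$$h(u)=\frac{Q(\zeta+\rho u/\zeta)}{Q(\zeta)},\qquad\lambda=-h'(0),\qquad\bar\epsilon=e^{-\rho\mu+\zeta^2/2}Q(\zeta).$$
The bounds on $\varphi/Q$ give
$$\rho\le\lambda\le2\rho,\qquad e^{-\rho\mu}\asymp\rho\sqrt n\,\bar\epsilon,\qquad\bar\epsilon=\epsilon(1+O(\rho)).\tag{14}$$
For the last relation, note that $\ln(e^{t^2/2}Q(t))$ has derivative $O(1/t)$, and compare $t=\zeta$ with $t=z$. Since $Q$ is log-concave, we also have $h(u)\le e^{-\lambda u}$.

Finally, put
$$p(u|x^n)=\Pr\{T>\mu+u\mid X^n=x^n\},\qquad\psi(u)=\min\{\rho u^2,|u|\}.$$

**Lemma 4:** For all $x^n$ and all real $u$,
$$|p(u|x^n)-\bar\epsilon\,h(u)|\le C\rho\,\bar\epsilon\,(1+\xi)e^{-\rho u}.$$

*Proof:* Let $k(t)=e^{-\rho t}1\{t>0\}$. By (7),
$$p(u|x^n)=e^{-\rho(\mu+u)}E_\rho[k(T-\mu-u)\mid x^n].$$
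If $T$ is replaced by an $\mathcal N(\mu,n\sigma_\rho^2)$ variable, the right side becomes $\bar\epsilon h(u)$. By (14), it suffices to show that this replacement changes the expectation by at most $C(1+\xi)/\sqrt n$. This is trivial when $\xi\ge c\sqrt n$, because $0\le k\le1$.

Otherwise, the conditional variance of $T$ under $P_\rho$ is $n\sigma_\rho^2+O(\sqrt n\,\xi)$, which has order $n$ if $c$ is small. Each letter contributes $O(\rho)$ to the conditional mean, so
$$E_\rho[T|x^n]=\mu+O(\rho\sqrt n\,\xi).\tag{15}$$
The function $k$ has total variation $2$. By the Berry-Esseen theorem, replacing $T$ by a Gaussian with these moments costs $O(1/\sqrt n)$. The density of that Gaussian differs from the density of $\mathcal N(\mu,n\sigma_\rho^2)$ by at most $C(\rho\sqrt n+1)\xi/n$ everywhere. Since $\int k=1/\rho$ and $\rho\sqrt n\ge1$, the second replacement costs $O(\xi/\sqrt n)$. ∎

## III. Achievability

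A code consists of an encoder $f_n$, which maps $\mathcal X^n$ into a prefix-free set of binary words, and a decoder $g_n$. Its error probability is $\Pr\{g_n(f_n(X^n),Y^n)\ne X^n\}$. Its length in nats is $\ell(x^n)=|f_n(x^n)|\ln2$, and its redundancy is $E\ell/n-H(X|Y)$.

Let $L(n,\epsilon)$ be the least value of $E\ell$ among codes with error probability at most $\epsilon$. Let $L_K(n,\epsilon)$ be the same minimum when $\ell$ takes at most $K$ values. All our codes come from the following lemma.

**Lemma 5:** Partition $\mathcal X^n$ into cells, and let $j=j(X^n)$ be the cell index. Suppose that on cell $j$ the sum $S$ stays in an interval of length $d_j\ge1$. Let $\theta_j\ge0$ be numbers such that $U=\theta_j-S$ satisfies $Ee^{-2\rho U}\le1$. Put
$$\pi_j=n^{-a/2}\min\{1,\ d_j/(\omega\sqrt n)\},$$
where the minimum is $1$ if $\omega=0$. Given a prefix code for $j$ with mean length $L_0$ nats, there is a code with error probability at most $\epsilon$ whose length is constant on each cell and satisfies
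$$E\ell\le nH(\rho)+EU+L_0+E\ln\pi_j+C.\tag{16}$$
The choice $\theta_j=E[S|j]+\psi(d_j)$ is always admissible, and it gives $EU=E\psi(d_j)$.

*Proof:* Call $y^n$ typical if each letter $y$ occurs at least $nP_Y(y)/2$ times. Fix a typical $y^n$, a cell $j$ and a real number $k$.

If $x^n$ lies in cell $j$ and $I\in(k-1,k]$, then (13) confines first $J$ and then $\omega R$ to intervals of length $Cd_j$. Apply Lemmas 1 and 3(i) to $R$ if $a=0$, and to $I$ and $(I,R)$ if $a=1$. This gives
$$P_\rho\{X^n\in\text{cell }j,\ k-1<I\le k\mid y^n\}\le C\pi_j.$$
Each sequence has conditional probability $e^{-I}$ under $P_\rho$. Summing over $k,k-1,k-2,\dots$, we obtain a constant $C_1$ such that
$$|\{x^n\in\text{cell }j:\ I(x^n,y^n)\le k\}|\le C_1\pi_je^k.\tag{17}$$
Here $I=\infty$ off the support.

Let $A\ge0$ be a constant to be chosen. Let $M_j$ be the least power of two that is at least $C_1\pi_je^{\theta_j+\mu+A}$. The latter number exceeds $1$, since $\mu\ge c\sqrt n$ and $\pi_j\ge c/n$.

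*Codebook generation:* Assign the sequences of cell $j$ independently and uniformly to $M_j$ bins.

*Encoding:* Send the codeword for $j$, followed by the bin index in $\log_2M_j$ bits. The resulting code is prefix-free, and (16) follows from (12).

*Decoding:* Output a sequence in the indicated cell and bin that minimizes $I(\cdot,y^n)$.

*Analysis of error probability:* For typical $y^n$, the union bound and (17) bound the conditional error probability, averaged over the binning, by $\min\{1,e^{T-\mu-U-A}\}$. Let $\eta$ be an independent exponential variable with mean one, so that $\min\{1,e^t\}=\Pr\{t+\eta>0\}$. The average error probability is then at most
$$E\,p(U+A-\eta\mid X^n)+Ce^{-cn}.$$
By Lemma 4 and $h(u)\le e^{-\lambda u}$, the first term is at most
$$\bar\epsilon\left[\frac{e^{-\lambda A}Ee^{-\lambda U}}{1-\lambda}+\frac{C\rho\,E[(1+\xi)e^{-\rho U}]}{1-\rho}\right]\le\bar\epsilon\,[e^{-\rho A}+C\rho].$$
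Here we used Jensen's inequality for the first expectation and Cauchy-Schwarz for the second. The constant $C$ does not depend on $A$. By (1), $e^{-cn}=o(\rho\epsilon)$. In view of (14), a large constant $A$ makes the total at most $\epsilon$. Some deterministic binning does at least as well.

Finally, boundedness and Hoeffding's lemma give
$$E[e^{2\rho(S-E[S|j])}\mid j]\le e^{\min\{2\rho d_j,\ \rho^2d_j^2/2\}}\le e^{2\rho\psi(d_j)},$$
which proves the last assertion. ∎

### A. Variable Rate

**Theorem 1:** Assume $\sigma_D>0$ and (1). Then $L(n,\epsilon_n)\le F_n+C$.

*Proof:* Apply Lemma 5 with $j=\lfloor(S-ES)/\Delta\rfloor$ and $d_j=\Delta$. Then $EU=\psi(\Delta)=1$.

We have $E|j|\le1+\tau\sqrt{n\rho}$. Comparison with a two-sided geometric law bounds the entropy of $j$ by $\ln(1+E|j|)+C$. A Shannon code for $j$ therefore gives
$$L_0\le\tfrac12\ln(1+n\rho\tau^2)+C.$$
Also
$$\ln\pi_j\le-\tfrac a2\ln n-\tfrac12\ln(1+n\rho\omega^2)+C.$$
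Substituting these bounds into (16) proves the theorem. ∎

### B. Finitely Many Rates

When $\sigma_H>\sigma_D$, we have $\tau^2\to\sigma_H^2-\sigma_D^2>0$. In this case we write $N=(S-ES)/(\tau\sqrt n)$.

**Theorem 2:** Assume $\sigma_H>\sigma_D>0$ and (1).

(i) For every $K\ge\ln n$, we have $L_K(n,\epsilon_n)\le F_n+C\psi(\sqrt n/K)+C$.

(ii) For fixed $K\ge2$, we have $L_K(n,\epsilon_n)\le F_n+(1+o(1))\,\tau\sqrt{n\ln^{(K)}(1/\epsilon_n)}$.

*Proof:* (i) The quantity $L_K$ is nonincreasing in $K$, and $\psi(\sqrt n/K)\le4$ at $K=\lfloor\sqrt{n\rho}\rfloor$. So we may assume that $K\le\sqrt{n\rho}$.

Form the cells by splitting the range $(-\pi/2,\pi/2)$ of $\arctan N$ into $K$ equal intervals. On an interior interval the cosine varies by a factor of at most two. Hence we can take $d_j\le C(1+N^2)\sqrt n/K$ throughout such a cell. The two extreme cells have $|N|\ge cK$, so by Hoeffding's inequality their probability is at most $2e^{-c\ln^2n}$. For them, take $d_j=Cn$. It follows that
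$$E\psi(d_j)\le C\psi(\sqrt n/K)+C,\qquad E\ln d_j\le\ln(\sqrt n/K)+C.$$
With a fixed-length code for $j$,
$$L_0+E\ln\pi_j\le-\tfrac a2\ln n+\ln\min\{K,1/\omega\}+C\le-\gamma+C.$$
The last step uses $K\le\sqrt{n\rho}$ and $\tau\asymp1$. Lemma 5 now gives (i).

(ii) Fix $\delta>0$. Let $t_K=C'z$ with $C'$ a large constant, and let $t_j=(1+\delta)\sqrt{2\ln t_{j+1}}$ for $j=K-1,\dots,1$. Then $t_1\sim(1+\delta)\sqrt{\ln^{(K)}(1/\epsilon)}$.

Cut the range of $N$ at $t_1<\dots<t_{K-1}$, and number the cells $1,\dots,K$ from left to right. Take $d_j=Cn$ and
$$\theta_j=ES+\tau\sqrt n\,t_j+1/\rho.$$
On the first $K-1$ cells we have $U\ge1/\rho$. Using Hoeffding's lemma for the last cell,
$$Ee^{-2\rho U}\le e^{-2}\big(1+e^{C\rho^2n-2\rho\tau\sqrt n\,t_K}\big)\le1$$
if $C'$ is large enough. By (5),
$$EU\le\frac1\rho+\tau\sqrt n\Big(t_1+\sum_{j<K}t_{j+1}\Pr\{N>t_j\}\Big)=\tau\sqrt n\,(t_1+o(1)).$$
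Apply Lemma 5, noting that $\pi_j\le1$ and $\gamma=O(\ln n)$. Since $\delta$ is arbitrary, (ii) follows. ∎

## IV. Converse

We first show that the conditional tail lies above a straight line, with a surplus that grows away from $u=0$. Fix a constant $C_2$ such that $S+\mu+|\gamma|\le C_2n$ for all $x^n$.

**Lemma 6:** Assume (2). For all $x^n$ and all $u\ge-C_2n$,
$$p(u|x^n)\ge\bar\epsilon\,\Big[1-\lambda u+\frac\rho6\psi(u)-C\rho(1+\xi^4)\Big].\tag{18}$$
Moreover, if $\xi^4\le n$ and $1\le t\le\zeta$, then
$$p(-t/\rho\mid x^n)\ge c\,\bar\epsilon\,e^{t/2-C\rho^2\xi^2}.\tag{19}$$

*Proof:* We begin with (19). Let $\Lambda(\theta)=\ln E[e^{\theta T}|x^n]$. Then $\Lambda(\rho)=0$ by (7), and $\Lambda''\asymp n$ on $[0,1]$. By (15), $\Lambda'(\rho)=\mu+O(\rho\sqrt n\,\xi)$. So there is a $\theta$ with $\Lambda'(\theta)=\mu$ and $|\theta-\rho|\le C\rho\xi/\sqrt n\le\rho/2$. Convexity gives
$$\Lambda(\theta)-\theta\mu\ge-\rho\mu+(\theta-\rho)(\Lambda'(\rho)-\mu)\ge-\rho\mu-C\rho^2\xi^2.$$

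Tilt the conditional law by $e^{\theta T}$, so that $T$ has mean $\mu$. The interval $(\mu-t/\rho,\ \mu-(t-1)/\rho]$ lies within $O(\sqrt n)$ of this mean and has length $1/\rho\to\infty$. By the Berry-Esseen theorem, its tilted probability is at least $c/(\rho\sqrt n)$. On this interval, the density of the true law with respect to the tilted law is
$$e^{\Lambda(\theta)-\theta T}\ge e^{-\rho\mu-C\rho^2\xi^2+(t-1)/2}.$$
Together with (14), this proves (19).

To prove (18), let $t_0\ge1$ be a large constant, chosen below.

*Case 1: $u\ge-t_0/\rho$.* The function $t\mapsto h(t/\rho)$ has second derivative
$$\Big(1+\frac t{\zeta^2}\Big)e^{-t-t^2/(2\zeta^2)}\frac{\varphi(\zeta)}{\zeta Q(\zeta)}.$$
This is nonnegative for $t\ge-\zeta^2$ and at least $1/3$ for $|t|\le1$. Hence $h(u)\ge1-\lambda u+\rho\psi(u)/6$ for $u\ge-\zeta^2/\rho$. Since $e^{-\rho u}\le e^{t_0}$, Lemma 4 gives (18).

*Case 2: $u=-t/\rho$ with $t_0<t\le C_2\rho n$.* The first three terms in the bracket of (18) sum to at most $4t$. If $\xi^4>\min\{n,t/\rho\}$, the bracket is negative for $C$ large, and there is nothing to prove. So assume $\xi^4\le\min\{n,t/\rho\}$. We show that $p(u|x^n)\ge4t\bar\epsilon$.

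Put $t'=\min\{t,\zeta\}$. Then $\rho^2\xi^2\le C\rho t'$, so (19) and monotonicity give $p(u|x^n)\ge c\bar\epsilon e^{t'/4}$. For $t\le\zeta^3$, this is at least $4t\bar\epsilon$ once $t_0$ and $n$ are large.

Now let $t>\zeta^3$. Both $\mu$ and $E[T|x^n]$ are $O(\rho n)=O(\zeta^2/\rho)$, and the conditional standard deviation of $T$ is $O(\zeta/\rho)$. Chebyshev's inequality gives $p(u|x^n)\ge1/2$. On the other hand, (2) gives
$$4t\bar\epsilon\le4C_2\rho n\bar\epsilon\le C\epsilon\sqrt{n\ln(1/\epsilon)}\le Cc_0,$$
which is at most $1/2$ when $c_0$ is small. ∎

### A. Variable Rate

For any code, define
$$u_0(x^n)=(\ell-F_n)-(S-ES)+\xi=\ell+\gamma-S-\mu+\xi.$$
Apart from $\xi$, which has bounded mean, this is the deviation of the codeword length from its ideal value.

**Theorem 3:** Assume $\sigma_D>0$, (1) and (2). Every code with error probability at most $\epsilon_n$ satisfies
$$E\ell\ge F_n+\tfrac1{48}E\psi(u_0)-C.\tag{20}$$
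Consequently $L(n,\epsilon_n)=F_n+O(1)$, and (3) holds when $-\ln\epsilon_n=O(n^{1/3})$.

*Proof:* Put $u=u_0+\sqrt\rho\,|u_0|$ and $w=I-\ell-\gamma$. Since $T-\mu=w+u_0-\xi$, we can define the event
$$\mathcal A=\{T>\mu+u\}=\{w>\xi+\sqrt\rho\,|u_0|\}.$$
On $\mathcal A$ we have
$$\xi<w,\qquad|u_0|<\Delta w,\qquad T-\mu>-\Delta w.\tag{21}$$
The main task is to show that correct decoding is rare on $\mathcal A$.

*Step 1: Reduction to one codeword.* Let $m$ be a codeword, of length $\ell_m$ nats. Let $\mathcal Y_m$ be the set of $y^n$ for which $x^n=g_n(m,y^n)$ satisfies $f_n(x^n)=m$, $P(x^n,y^n)>0$ and $(x^n,y^n)\in\mathcal A$. Write $w_m(y^n)$ for the value of $w$ at this pair. By (12), (21) and $\rho\Delta\le1/2$,
$$\Pr\{\mathcal A,\ \text{correct}\}\le e^{-\rho\mu-\gamma}\sum_me^{-\ell_m}\sum_{y^n\in\mathcal Y_m}P_\rho(y^n)\,e^{-w_m(y^n)/2}.\tag{22}$$

*Step 2: The length of a codeword constrains the side information.* We claim that for every $m$ and every $k\ge1$,
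$$\Pi:=P_\rho\{Y^n\in\mathcal Y_m,\ w_m(Y^n)\le k\}\le Ck^2e^\gamma/\sqrt n.\tag{23}$$

Consider a $y^n$ in this event, together with $x^n=g_n(m,y^n)$. By (21),
$$|I-(\ell_m+\gamma)|\le k,\qquad|S-(\ell_m+\gamma-\mu)|\le2\Delta k,\qquad|R|\le C\sqrt n\,\xi\le C\sqrt n\,k.$$
Now use (13). There are intervals, depending on $m$ and $k$ but not on $y^n$, such that
$$J+G=I+\rho T\ \text{ lies in an interval of length }Ck,\tag{24}$$
$$\nu(B-\alpha G)=S-ES-\omega R-\nu\alpha(J+G)\ \text{ lies in an interval of length }Ck(\Delta+\omega\sqrt n).\tag{25}$$
The left side of (25) is a function of $y^n$ alone. If $a=0$, so is the left side of (24).

First, we have
$$\Pi\le Ck\,n^{(a-1)/2}.\tag{26}$$
This is trivial for $a=1$. For $a=0$ it follows from (24) and Lemmas 1 and 3(ii). If $\tau\le2\omega$, then $e^\gamma\ge n^{a/2}/2$, so (26) proves the claim.

If $\tau>2\omega$, then $\nu\ge\tau/2$. Apply Lemmas 1 and 3(ii) to (25) when $a=1$, and to (24) and (25) jointly when $a=0$. We obtain
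$$\Pi\le Ck^2n^{(a-1)/2}\,\frac{\Delta+\omega\sqrt n}{\tau\sqrt n}.$$
This bound and (26) together imply (23), because
$$\min\Big\{1,\frac{\Delta+\omega\sqrt n}{\tau\sqrt n}\Big\}\le2\,\frac{\Delta+\omega\sqrt n}{\Delta+\tau\sqrt n}\le C\Big(\frac{1+n\rho\omega^2}{1+n\rho\tau^2}\Big)^{1/2}.$$

*Step 3: Summation.* By (23), the inner sum in (22) is at most
$$\sum_{k\ge1}e^{-(k-1)/2}\,Ck^2e^\gamma/\sqrt n\le Ce^\gamma/\sqrt n.$$
Kraft's inequality and (14) now bound (22) by $Ce^{-\rho\mu}/\sqrt n\le C\rho\bar\epsilon$. Therefore
$$E\,p(u|X^n)=\Pr\{\mathcal A\}\le\epsilon+C\rho\bar\epsilon\le\bar\epsilon(1+C\rho).\tag{27}$$

Since $u\ge u_0\ge-C_2n$, we may average (18) and compare it with (27). Using $\rho\le\lambda\le2\rho$, we get
$$Eu\ge\tfrac1{12}E\psi(u)-C.$$
For small $\rho$ we have $\psi(u)\ge\psi(u_0)/2$ and $u-u_0=\sqrt\rho\,|u_0|\le\psi(u_0)/48+12$. Hence $Eu_0\ge E\psi(u_0)/48-C$. Since $Eu_0=E\ell-F_n+E\xi$, this proves (20).

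The remaining assertions follow from Theorem 1 and Lemma 2. ∎

For the Z-channel example, $\sigma_D^2=(\ln3)^2/8$ and $\kappa=-1/6$. Under the conditions of (3), we therefore have
$$L(n,\epsilon_n)=nH(X|Y)+\frac{\ln3}{\sqrt8}\sqrt n\,z-\frac{z^2}6-\frac14\ln n+\frac14\ln\ln\frac1{\epsilon_n}+O(1).$$
The next theorem shows that the architecture of [5] cannot reach this value, however the bins and the decoder are chosen.

**Theorem 4:** Assume $\sigma_D>0$, (1) and (2), and suppose that $\iota(x,y)=\phi_1(x)+\phi_2(y)$ on the support. If a code has error probability at most $\epsilon_n$ and its codeword determines the type of $X^n$, then $E\ell\ge nH(\rho)-C$. For the Z-channel example, every such code satisfies
$$E\ell\ge L(n,\epsilon_n)+\frac14\ln\frac n{\ln(1/\epsilon_n)}-C.$$

*Proof:* Repeat the proof of Theorem 3 with $\gamma$ replaced by $0$. Only (23) needs a new justification. The codeword $m$ fixes $\sum_i\phi_1(x_i)$, so (24) confines $\sum_i(\phi_2+q_\rho)(y_i)$ to an interval of length $Ck$. The function $\phi_2$ is nonconstant because $\sigma_D>0$, and $q_\rho=O(\rho)$. Lemma 1 gives $\Pi\le Ck/\sqrt n$, as required.

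For the Z-channel, every function on the three support points has the form $\phi_1(x)+\phi_2(y)$. There $a=1$, $\omega=0$ and $\tau\asymp1$. Hence
$$\gamma=\tfrac12\ln(1/\rho)+O(1)=\tfrac14\ln\frac n{\ln(1/\epsilon)}+O(1),$$
and Theorem 1 completes the proof. ∎

### B. Finitely Many Rates

**Theorem 5:** Assume $\sigma_H>\sigma_D>0$, (1) and (2).

(i) For every $K\ge1$, we have $L_K(n,\epsilon_n)\ge F_n+c\,\psi(\sqrt n/K)-C$.

(ii) For fixed $K\ge2$, we have $L_K(n,\epsilon_n)\ge F_n+(1-o(1))\,\tau\sqrt{n\ln^{(K)}(1/\epsilon_n)}$.

*Proof:* Consider a code with error probability at most $\epsilon$ and at most $K$ lengths.

(i) Choose $C_3$ such that $\Pr\{\xi>C_3\}\le1/4$. Let $d=c'\sqrt n/K$, where $c'<1$ is a small constant. If $d<1$, the assertion follows directly from Theorem 3.

Otherwise, the event $\{|u_0|\le d,\ \xi\le C_3\}$ confines $S$ to $K$ intervals of length $2d+C_3$. By Lemma 1, its probability is at most $CKd/\sqrt n=Cc'\le1/4$. Thus
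$$E\psi(u_0)\ge\psi(d)/2\ge c\,\psi(\sqrt n/K),$$
and (20) proves (i).

(ii) Put $Z=(\ell-F_n)/(\tau\sqrt n)$, so that $u_0=\tau\sqrt n\,(Z-N)+\xi$. Subscripts $\pm$ denote positive and negative parts. We need three facts about $Z$.

*First, $EZ_-\le1$.* By (18), $p(u|x^n)\ge\bar\epsilon[\rho u_--C\rho(1+\xi^4)]$. So (27) gives $Eu_-\le2/\rho+C=o(\sqrt n)$. Since $(u_0)_-\le2u_-$, we get $E(N-Z)_+=o(1)$. The fact follows because $EN_-\le1/2$.

*Second, $\Pr\{Z<N-C_4\}\le Ce^{-\zeta/4}$ for a large constant $C_4$.* On this event $u\le-\zeta/\rho$, because $\xi$ and $\zeta/\rho$ are $O(\sqrt n)$. If also $\xi^4\le n$, then (19) with $t=\zeta$ gives $p(u|x^n)\ge c\bar\epsilon e^{\zeta/4}$. Now apply (27), and note that $\Pr\{\xi^4>n\}\le Ce^{-c\sqrt n}$ and $\zeta=o(\sqrt n)$.

*Third, $Z$ takes a value larger than $c_1z$ for some constant $c_1>0$.* Let $\ell_{\max}$ be the largest length. There are at most $e^{\ell_{\max}}$ codewords, so the probability of decoding correctly with $J>\ell_{\max}+\ln(1/\epsilon)$ is at most $\epsilon$. Hence $\Pr\{J>\ell_{\max}+\ln(1/\epsilon)\}\le2\epsilon$. By (5),
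$$\ell_{\max}\ge nH(X|Y)+(\sigma_H-o(1))\sqrt n\,z.$$
By (10), $F_n=nH(X|Y)+(\sigma_D+o(1))\sqrt n\,z$. The fact follows because $\sigma_H>\sigma_D$.

Now fix $\delta\in(0,1)$. Let $t_K=c_1z$, and let $t_j=(1-\delta)\sqrt{2\ln t_{j+1}}$ for $j=K-1,\dots,1$. Then $t_1\sim(1-\delta)\sqrt{\ln^{(K)}(1/\epsilon)}$.

Suppose that $EZ_+\le t_1$. Then $Z$ takes a value at most $t_1$. By the third fact, it also takes a value above $t_K$. Since it takes at most $K$ values, one of the $K-1$ intervals $(t_j,t_{j+1}]$ contains none of them. For that $j$, the second fact and (5) give
$$EZ_+\ge t_{j+1}\Pr\{Z>t_j\}\ge t_{j+1}\big[\Pr\{N>t_j+C_4\}-Ce^{-\zeta/4}\big]\ge t_{j+1}^{\delta}>t_1.$$
This is a contradiction. So $EZ_+>t_1$, and the first fact gives $EZ\ge t_1-1$. Since $\delta$ is arbitrary, (ii) follows. ∎

Because $L(n,\epsilon_n)=F_n+O(1)$, parts (ii) of Theorems 2 and 5 give (4). Parts (i) show that $L_K-L$ is bounded exactly when $\psi(\sqrt n/K)$ is bounded, that is, when
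$$K=\Omega(\sqrt{n\rho})=\Omega\big((n\ln(1/\epsilon_n))^{1/4}\big).$$
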